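\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A Norm-Based Generalization Bound for Gaussian Process Classifiers that Interpolate Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

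\begin{document}
\maketitle

\begin{abstract}
We prove a distribution-free generalization bound for exact Gaussian process classification whose only complexity term is the RKHS norm of the posterior mean $\bar f$. For every kernel, the posterior obtained by conditioning on $n$ labels has risk at most $(2+o(1))\|\bar f\|_{\cH}^2/n$ plus a confidence term, whenever this sum is below $1/2$. The bound involves no margin and no logarithmic factor, and it extends to the probit likelihood. The squared norm is at most twice the negative log marginal likelihood used by PAC-Bayes bounds, and it is equivalent to the statistical dimension of the cone spanned by the data. We apply the theory to the Gaussian kernel on $\R^D$, with any input density and any label noise of Bayes risk $R^*>0$. There the marginal likelihood bound diverges, while ours is asymptotically between $R^*$ and $2(2^D+1)R^*$.
\end{abstract}

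\tableofcontents

\section{Introduction}

Classifiers that fit every training label are in common use even when many of the labels are wrong, and it is natural to ask whether their risk can be certified from the training sample. For kernel methods, the study of such certificates goes back to Vapnik and Chervonenkis \cite{VC}. The classical answer is a margin bound, whose complexity term is the norm of the fitted function in the reproducing kernel Hilbert space (RKHS) divided by its margin \cite{BM}. Belkin, Ma and Mandal \cite{BMM} showed that this answer fails under label noise. For the Gaussian kernel on $\R^D$, every function that fits $n$ noisy labels with a fixed margin has norm $\exp(\Omega(n^{1/D}))$, so all bounds that are polynomial in the norm diverge. They called for a theory that covers this regime.

A second family of certificates comes from PAC-Bayes theory. If a prior is conditioned on fitting the sample, and $Z_n$ is the prior probability of doing so, then the posterior has risk at most about $\log(1/Z_n)/n$ \cite{McA}. This marginal likelihood bound is the standard distribution-free guarantee for Gaussian process (GP) classifiers and infinitely wide Bayesian networks \cite{HG,Seeger,VL}. However, $\log(1/Z_n)$ can be arbitrarily large even for thresholds on the line \cite{LM}. We show below that it also grows faster than $n$ in the setting of \cite{BMM}.

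The difficulty is stressed by Belkin \cite{Belkin}. When the training error is zero and the labels are noisy, a useful bound must stay between the Bayes risk and $1/2$ as $n\to\infty$, so it cannot lose even a logarithmic factor. This leaves the following question. \emph{Is there a distribution-free bound, depending on the data only through the norm of the fitted function, that remains informative for a kernel classifier that interpolates noisy labels?}

\subsection{Contributions and structure of the paper}

We give a positive answer for the exact GP posterior and for its mean $\bar f$, which is the kernel Bayes point machine \cite{HGC}. The bound uses $\|\bar f\|_{\cH}^2$ without dividing by the margin. Its leading term is $2\|\bar f\|_{\cH}^2/n$, for every kernel and every distribution. This is at most four times the leading term of the marginal likelihood bound, and it can be smaller by an arbitrarily large factor. Throughout, interpolation means fitting the sign of every label.

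Section \ref{sec:background} describes the model and the stationarity identity on which the proofs rest. Section \ref{sec:risk} contains the risk bound. In Section \ref{sec:size} we determine the size of its complexity term up to universal constants. Section \ref{sec:example} treats the Gaussian kernel with noisy labels, where the bound is within a factor of the Bayes risk that depends only on the input dimension. Proofs are given in Appendix \ref{app:proofs}, and the classical results they use are stated in Appendices \ref{app:gauss} and \ref{app:poly}.

\subsection{Related work}

Haussler, Kearns and Schapire \cite{HKS} bounded the risk of a posterior draw by $2d/n$ for classes of VC dimension $d$, on average over a target drawn from the prior. Guarantees for GP classifiers that hold for every distribution have been obtained through PAC-Bayes theory \cite{HG,Seeger,VL,BFY}, and they pay a Kullback--Leibler divergence from the prior. There are variants with a Wasserstein distance in its place \cite{Amit,Viallard}, but they assume regularity that the zero-one loss does not have.

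Obstacles to bounding the risk of interpolating predictors are studied in \cite{NK,BL}. Sharp norm-based bounds are known for linear regression with Gaussian covariates \cite{KZSS}. Interpolation whose asymptotic risk is controlled by the noise level is called tempered overfitting \cite{Mallinar}. It holds for the nearest neighbor rule \cite{CH}, for shortest programs \cite{MS}, and for random interpolating networks with binary weights \cite{Harel}. Least-squares interpolation with the Gaussian kernel is not tempered \cite{Mallinar,MVS}. Section \ref{sec:example} shows that Bayesian classification with the same kernel is.

The closest bounds in form are those for stable compression schemes \cite{BHMZ,CG}, which control the risk of a support vector machine by its number of support vectors, with no logarithmic factor. They say nothing about the GP posterior, which depends on all $n$ examples whenever the Gram matrix is nonsingular. We borrow from these works the comparison of a sample with its subsamples. Using the posterior of a subsample as a reference measure is the idea behind data-dependent PAC-Bayes priors \cite{APS}. The technique of bounding posterior moments through a Langevin diffusion that leaves the posterior invariant is due to Mou et al.\ \cite{Mou}, and was developed for Gaussian priors on Hilbert spaces in \cite{AC}. We use its stationary form for a reflected diffusion, where the boundary term turns out to control the leave-one-out error.

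\section{Background}\label{sec:background}

We first define the classifier and its risk. We then represent the posterior as a Gaussian measure restricted to a cone.

\subsection{Gaussian process classification}

Let $(x_i,y_i)_{i\ge1}$ be i.i.d.\ with an arbitrary law $P$ on $\mathcal X\times\{-1,1\}$, and let $(X,Y)$ be a further independent draw. We make two assumptions on the model.

\begin{description}
\item[(A.1)] \emph{(Prior).} The kernel $k$ is measurable and its RKHS $\cH$ is separable, with orthonormal basis $(e_j)$. The prior $\mu$ is the law of $f=\sum_j\xi_je_j$, where the $\xi_j$ are independent standard Gaussian variables. We set $f(x)=0$ where the series diverges.
\item[(A.2)] \emph{(Likelihood).} For some $\sigma\ge0$, the likelihood of $(x,y)$ is $\ell(yf(x))$, where $\ell(u)=\mathbb P(u+\sigma\zeta>0)$ and $\zeta\sim\mathcal N(0,1)$.
\end{description}

Thus $\sigma>0$ gives the probit model. The case $\sigma=0$ gives $\ell(u)=\mathbf 1\{u>0\}$, which forces interpolation. The model need not be well specified. For $I\subset[n]=\{1,\dots,n\}$ put
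\[
Z(I)=\int\prod_{i\in I}\ell(y_if(x_i))\,d\mu(f),\qquad Z_n=Z([n]),\qquad
d\Pi_n(f)=\frac1{Z_n}\prod_{i=1}^n\ell(y_if(x_i))\,d\mu(f).
\]
Statements about the posterior $\Pi_n$ are understood to hold vacuously when $Z_n=0$. The risk of a latent function and the risk of the posterior are
\[
r(f)=1-\E\,\ell(Yf(X)),\qquad R_n=\int r\,d\Pi_n .
\]
For $\sigma=0$, $r(f)=P(Yf(X)\le0)$ is the classification error.

Equivalently, $\Pi_n$ is the law of $f$ given that $U_i:=y_if(x_i)+\sigma\zeta_i>0$ for all $i\le n$, where the $\zeta_i$ are independent copies of $\zeta$. Let $\bar f$ and $\bar\zeta_i$ be the means of $f$ and $\zeta_i$ under this conditioning.

\begin{definition}
The \emph{squared norm of the posterior mean} is
\[
B_n=\|\bar f\|_{\cH}^2+\sum_{i=1}^n\bar\zeta_i^{\,2}.
\]
In the interpolating case $\sigma=0$ we have $\bar\zeta_i=0$, so that $B_n=\|\bar f\|_{\cH}^2$.
\end{definition}

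\subsection{The version space and its Langevin equation}

Fix a sample with $Z_n>0$. Let $\mathbf e_i$ be the coordinate vectors of $\R^n$ and define
\[
a_i=\bigl(y_ik(x_i,\cdot),\,\sigma\mathbf e_i\bigr)\in\cH\oplus\R^n,\qquad
\Gamma_{ij}=\ip{a_i}{a_j}=y_iy_jk(x_i,x_j)+\sigma^2\mathbf 1\{i=j\}.
\]
Let $\cE$ be any finite-dimensional subspace that contains the $a_i$, with dimension $d$, norm $|\cdot|$ and standard Gaussian measure $\gamma$. The variables $(\xi_j)$ and $(\zeta_i)$ define an isonormal process on $\cH\oplus\R^n$. Its restriction to $\cE$ is a vector $\theta\sim\gamma$ with $U_i=\ip{a_i}\theta$, and its restriction to $\cE^\perp$ is independent of $\theta$. The version space of a subsample $I$ is the open cone
\[
K_I=\{\theta\in\cE:\ip{a_i}{\theta}>0\ \text{for all }i\in I\},\qquad \gamma(K_I)=Z(I).
\]
Let $\pi_I=\gamma(\cdot\mid K_I)$ have mean $b_I$ and covariance $\Sigma_I$. We omit the subscript when $I=[n]$. By the independence just noted, $b=(\bar f,\bar\zeta)$. Hence $\bar f\in\cH$ and $B_n=|b|^2$.

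The measure $\pi_I$ is invariant for the reflected Langevin equation
\[
d\theta_t=-\theta_t\,dt+\sqrt2\,dW_t+\nu(\theta_t)\,d\mathcal L_t,
\]
where $\nu$ is the inward unit normal of $K_I$ and $\mathcal L$ is the boundary local time. We only need the identity that expresses this invariance, and we prove it directly. Let $\lambda_I$ be the surface measure on $\partial K_I$, weighted by the density of $\gamma$ and divided by $Z(I)$.

\begin{proposition}\label{prop:stat}
For every Lipschitz vector field $v:\cE\to\cE$,
\begin{equation}\label{eq:stat}
\int\bigl(\ip{\theta}{v}-\dv v\bigr)\,d\pi_I=\int_{\partial K_I}\ip{\nu}{v}\,d\lambda_I .
\end{equation}
In particular,
\begin{equation}\label{eq:norm}
|b_I|^2=\int_{\partial K_I}\ip{\nu}{b_I}\,d\lambda_I=\tr(\mathrm{Id}-\Sigma_I).
\end{equation}
\end{proposition}

The last expression is the total variance that the data remove from the prior. Each direction contributes at most one, however strongly the data constrain it.

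\section{Risk bounds}\label{sec:risk}

We begin with two deterministic inequalities, and then convert them into a bound that holds with high probability.

\subsection{Leave-one-out inequalities}

The ratio $Z(I)/Z(I\setminus\{i\})$ is the probability that the posterior built from $I\setminus\{i\}$ predicts $y_i$ correctly. The expected number of leave-one-out mistakes on $I$ is therefore
\[
L(I)=\sum_{i\in I}\Bigl(1-\frac{Z(I)}{Z(I\setminus\{i\})}\Bigr).
\]

\begin{proposition}\label{prop:loo}
For every sample with $Z_n>0$ and every $I\subset[n]$,
\begin{equation}\label{eq:loo}
L(I)\le2|b_I|^2
\qquad\text{and}\qquad
|b_I-b|^2\le2\log\frac{Z(I)}{Z_n}.
\end{equation}
\end{proposition}

The second inequality is a standard consequence of Gaussian concentration; compare \cite{Tal}. The two are used together as examples are deleted at random. While the norm of the mean is small, the first inequality makes the version space grow slowly. While the version space has grown little, the second keeps the norm of the mean small.

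\subsection{The main bound}

\begin{theorem}\label{thm:main}
Assume \textbf{(A.1)} and \textbf{(A.2)}. Fix $\delta\in(0,1)$ and an integer $m$ with $1\le m<n/9$. For every distribution $P$, with probability at least $1-\delta$ over the sample,
\begin{equation}\label{eq:main}
\min\Bigl\{R_n,\frac12\Bigr\}\;\le\;\frac{2B_n}{(\sqrt n-3\sqrt m)^2}+\frac{\log(1/\delta)}{m}.
\end{equation}
The same bound holds with $r(f)$ in place of $R_n$, with probability at least $1-\delta$ over the sample and one draw $f\sim\Pi_n$.
\end{theorem}

For $n\ge36$, the choice $m=\lfloor n/36\rfloor$ bounds the right side by $(8B_n+72\log(1/\delta))/n$. Smaller values of $m$ bring the leading constant down to $2$.

\begin{corollary}\label{cor:main}
Under \textbf{(A.1)} and \textbf{(A.2)}, almost surely
\begin{equation}\label{eq:as}
\min\{R_n,1/2\}\le 2B_n/n+o(1)\qquad\text{as }n\to\infty.
\end{equation}
Moreover, for every sample, the classification error of $\bar f$ is at most $e\min\{R_n,1/2\}$, and that of the most probable label under the posterior is at most $2\min\{R_n,1/2\}$.
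\end{corollary}

The passage from the posterior to its mean through Gr\"unbaum's inequality is taken from \cite{GNT,BFY}.

\begin{remark}
Theorem \ref{thm:main} is not a uniform bound over a ball of $\cH$. No such bound can hold without a margin, since rescaling a function changes its norm and not its predictions. The scale of $\bar f$ is fixed by the prior, and \eqref{eq:norm} shows what this scale measures.
\end{remark}

\begin{remark}
The constant $2$ in \eqref{eq:as} cannot be lowered below $\pi/4$, however small the risk. Take $\sigma=0$, $\mathcal X=\{0,\dots,N\}$, $k(x,x')=\mathbf 1\{x=x'\}$ and $Y=1$. Let $X=0$ with probability $1-\varepsilon$, and let $X$ be uniform on the other points otherwise. Then $B_n$ is $2/\pi$ times the number of distinct inputs, and $R_n$ is half the unseen mass. Letting $N\to\infty$ and then $n\to\infty$ gives $B_n/n\to2\varepsilon/\pi$ and $R_n\to\varepsilon/2$ in probability. Since the $o(1)$ term in \eqref{eq:as} comes from the distribution-free bound \eqref{eq:main}, it is in this uniform sense that the constant is limited.
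\end{remark}

\section{The size of the posterior mean}\label{sec:size}

We now compare $B_n$ with other measures of complexity. The results of this section hold for every sample with $Z_n>0$.

\subsection{Dimension, marginal likelihood and transport cost}

For $G\sim\gamma$, define
\[
\Delta_n=\E\dist(G,K)^2=\E_{U\sim\mathcal N(0,\Gamma)}\max_{\alpha\in[0,\infty)^n}\bigl(2\alpha^\top U-\alpha^\top\Gamma\alpha\bigr).
\]
This is the statistical dimension \cite{ALMT} of the cone generated by the $a_i$. The second expression shows that it can be estimated by solving quadratic programs, without sampling from the posterior.

\begin{theorem}\label{thm:size}
We have
\[
B_n\le\rank\Gamma\le n,\qquad B_n\le2\log(1/Z_n),\qquad \tfrac12\Delta_n\le B_n\le5\Delta_n .
\]
\end{theorem}

Among probability measures supported on the closure $\overline K$, the least Kullback--Leibler divergence from $\gamma$ is $\log(1/Z_n)$, and the least squared Wasserstein distance $W_2^2$ is $\Delta_n$. Theorems \ref{thm:main} and \ref{thm:size} thus replace the first quantity by the second in the PAC-Bayes bound for the exact posterior.

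\begin{remark}
Thresholds on the line correspond to $k(x,x')=1+xx'$ and $\sigma=0$. Here $B_n\le2$, whereas $\log(1/Z_n)\to\infty$ as two inputs with opposite labels approach each other. So the obstruction of \cite{LM} does not affect Theorem \ref{thm:main}.
\end{remark}

\subsection{Samples with a very small margin}

The next bound is suited to noisy labels. It requires a function that has the wrong sign nowhere on the sample, but this function may vanish at some inputs and may have a very large norm.

\begin{theorem}\label{thm:subspace}
Let $J\subset[n]$ and $w\in\cH\oplus\R^n$ satisfy $\ip{a_i}{w}\ge0$ for $i\in J$ and $\ip{a_i}{w}\ge1$ for $i\notin J$. Then, for every finite-dimensional subspace $V\subset\cH\oplus\R^n$,
\[
B_n\le\dim V+|J|+\rho\,\bigl(2+\sqrt{B_n}\bigr),\qquad\text{where}\quad\rho=|w|\Bigl(\sum_{i\notin J}\dist(a_i,V)^2\Bigr)^{1/2}.
\]
\end{theorem}

The norm of $w$ only determines how accurately $V$ must approximate the data. For an analytic kernel, a moderate increase in $\dim V$ compensates for an exponentially large norm.

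\section{Example: the Gaussian kernel with noisy labels}\label{sec:example}

Let $\mathcal X=\R^D$, and let $R^*\in[0,1/2]$ be the Bayes risk of $P$. We work under the following conditions.

\begin{description}
\item[(G.1)] \emph{(Interpolation with the Gaussian kernel).} $\sigma=0$ and $k(x,x')=\exp(-|x-x'|^2/2)$.
\item[(G.2)] \emph{(Input density).} The law of $X$ is absolutely continuous.
\end{description}

Any other fixed bandwidth is covered by rescaling the inputs. Nothing is assumed about the law of $Y$ given $X$. The inputs are almost surely distinct, so $\Gamma$ is nonsingular and $Z_n>0$. Both $\bar f$ and the draws from $\Pi_n$ classify the whole sample correctly.

\begin{theorem}\label{thm:example}
Under \textbf{(G.1)} and \textbf{(G.2)}, the following statements hold almost surely.
\begin{enumerate}
\item[(i)] The norm bound is within a constant factor of the Bayes risk:
\[
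R^*\le\liminf_{n\to\infty}\frac{2\|\bar f\|_{\cH}^2}{n}\le\limsup_{n\to\infty}\frac{2\|\bar f\|_{\cH}^2}{n}\le2(2^D+1)R^* .
\]
\item[(ii)] If $R^*>0$, the marginal likelihood bound diverges: there is $c=c(P,D)>0$ such that
\[
\frac{\log(1/Z_n)}{n}\ge c\,n^{1/D}\log n\qquad\text{for all large }n.
\]
\end{enumerate}
\end{theorem}

Together with Corollary \ref{cor:main}, part (i) gives an inequality of Cover--Hart type,
\[
\limsup_{n\to\infty}\,\min\{R_n,1/2\}\le2(2^D+1)R^* .
\]
In particular, the classifier is consistent whenever the labels are a measurable function of the inputs. On the line with $5\%$ label noise, the norm of $\bar f$ asymptotically certifies a posterior risk of at most $30\%$, while the marginal likelihood bound grows at least like $n\log n$. This agrees with the lower bound of \cite{BMM}, because the smallest margin of $\bar f$ tends to zero.

\section{Conclusions and future work}

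The norm of the posterior mean certifies the risk of exact GP classification for every kernel and every distribution, and the certificate remains informative when the Gaussian kernel interpolates noisy labels. Several questions remain. Theorem \ref{thm:example} guarantees a value below $1/2$ only when $R^*<1/(4(2^D+1))$, and we do not know whether the dependence on $D$ is necessary. The best leading constant in Theorem \ref{thm:main} lies between $\pi/4$ and $2$. Finally, our proofs use that the latent noise is Gaussian and that the posterior is exact. They do not cover the logistic likelihood or approximate posteriors.

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition \ref{prop:stat}}

\begin{proof}
Let $\varphi$ be the density of $\gamma$, so that $\dv(\varphi v)=\varphi\,(\dv v-\ip\theta v)$ almost everywhere. Apply the divergence theorem on the intersection of $K_I$ with a large ball. Since $v$ has linear growth and bounded divergence, the contribution of the sphere vanishes as the radius grows. Dividing by $Z(I)$ gives \eqref{eq:stat}.

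The constant field $v=b_I$ gives the first equality in \eqref{eq:norm}. For $v(\theta)=\theta$ the boundary term is zero, because every facet lies in a hyperplane through the origin. Hence $d=\int|\theta|^2d\pi_I=|b_I|^2+\tr\Sigma_I$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:loo}}

\begin{proof}
All $a_i$ are nonzero, since $Z_n>0$. For $i\in I$ put
\[
\nu_i=\frac{a_i}{|a_i|},\quad F_i=K_{I\setminus\{i\}}\cap a_i^\perp,\quad \alpha_i=\lambda_I(F_i),\quad h_i=\ip{\nu_i}{b_I},\quad p_i=1-\frac{Z(I)}{Z(I\setminus\{i\})}.
\]
The sets $F_i$ are disjoint subsets of $\partial K_I$, and the inward normal on $F_i$ is $\nu_i$. Since $b_I\in K_I$, we have $\ip\nu{b_I}\ge0$ on every facet. Thus \eqref{eq:norm} gives $\sum_{i\in I}\alpha_ih_i\le|b_I|^2$, and it suffices to show that $p_i\le2\alpha_ih_i$. We may assume $0<p_i<1$.

Let
\[
g(u)=\frac1{Z(I\setminus\{i\})}\int_{K_{I\setminus\{i\}}\cap\{\ip{\nu_i}\theta=u\}}\varphi
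\]
be the density of $\ip{\nu_i}\theta$ under $\pi_{I\setminus\{i\}}$. It is log-concave by Theorem \ref{thm:logconcave}. Moreover, $\int_{-\infty}^0g=p_i$ and $g(0)=(1-p_i)\alpha_i$.

For $s<0<u$, the points $0$ and $s+u$ lie between $s$ and $u$ and have the same sum. Log-concavity therefore gives $g(s)g(u)\le g(0)g(s+u)$. Integrating over $s<0$, we obtain $p_i\,g(u)\le g(0)$ for all $u>0$.

Under $\pi_I$, the variable $\ip{\nu_i}\theta$ has density $g/(1-p_i)$ on $(0,\infty)$, and we have just bounded this density by $\alpha_i/p_i$. A density on $(0,\infty)$ that is bounded by $M$ has mean at least $1/(2M)$. Hence $h_i\ge p_i/(2\alpha_i)$, which proves the first inequality.

For the second, let $z=b-b_I$. Theorem \ref{thm:harge}, the inclusion $K\subset K_I$ and Jensen's inequality give
\[
e^{|z|^2/2}\ge\int e^{\ip z{\theta-b_I}}d\pi_I\ge\frac{Z_n}{Z(I)}\int e^{\ip z{\theta-b_I}}d\pi\ge\frac{Z_n}{Z(I)}\,e^{|z|^2}.
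\]
Taking logarithms completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix a sample with $Z_n>0$. Starting from $I_0=[n]$, obtain $I_{j+1}$ by deleting a uniformly chosen element of $I_j$. Write $\E_{\rm del}$ for the expectation over these deletions, and set
\[
W_j=\frac{Z_n}{Z(I_j)}\in(0,1],\qquad g_j=\E_{\rm del}W_j .
\]

\emph{Step 1: a recursion for $g_j$.} By the definition of $L$,
\[
\E_{\rm del}[W_{j+1}\mid I_j]=W_j\Bigl(1-\frac{L(I_j)}{n-j}\Bigr).
\]
With the tilted expectation $\widetilde\E[\,\cdot\,]=\E_{\rm del}[W_j\,\cdot\,]/g_j$, this yields $g_{j+1}=g_j\bigl(1-\widetilde\E L(I_j)/(n-j)\bigr)$. Proposition \ref{prop:loo} gives
\[
L(I_j)\le2\Bigl(\sqrt{B_n}+\sqrt{2\log(1/W_j)}\Bigr)^2 .
\]
By Jensen's inequality, $\widetilde\E\log(1/W_j)\le\log\widetilde\E(1/W_j)=\log(1/g_j)$. The triangle inequality in $L^2$ then shows that
\begin{equation}\label{eq:rec}
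g_{j+1}\ge g_j\left(1-\frac{\bigl(\sqrt{2B_n}+2\sqrt{\log(1/g_j)}\bigr)^2}{n-j}\right).
\end{equation}

\emph{Step 2: solving the recursion.} Let $\eta=2B_n/(\sqrt n-3\sqrt m)^2$. If $\eta>1/2$, then \eqref{eq:main} is trivial. Suppose that $\eta\le1/2$. We claim that
\begin{equation}\label{eq:g}
g_j\ge(1-\eta)^j,\qquad 0\le j\le m .
\end{equation}
This holds for $j=0$. If it holds for some $j<m$, then $\log(1/g_j)\le\frac32m\eta$, because $-\log(1-\eta)\le\frac32\eta$ on $[0,1/2]$. Hence
\[
\sqrt{2B_n}+2\sqrt{\log(1/g_j)}\le\sqrt\eta\,\bigl(\sqrt n-3\sqrt m+\sqrt{6m}\bigr)\le\sqrt\eta\,\bigl(\sqrt n-\tfrac12\sqrt m\bigr).
\]
Since $n\ge9m$, we have $(\sqrt n-\frac12\sqrt m)^2\le n-3m+m/4\le n-j$. So \eqref{eq:rec} gives $g_{j+1}\ge(1-\eta)g_j$, which proves \eqref{eq:g}.

\emph{Step 3: an exponential moment.} The sample is now random. Write $\ell_i(f)=\ell(y_if(x_i))$, so that $\E\,\ell_i(f)=1-r(f)$ for each $f$. By Tonelli's theorem, $\int_{\{r=1\}}\prod_{i\le n}\ell_i\,d\mu=0$ almost surely. Thus, for a fixed $I\subset[n]$ of size $n-m$, almost surely
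\[
\mathbf 1\{Z_n>0\}\frac{Z_n}{Z(I)}\int(1-r)^{-m}d\Pi_n
\le\frac{\mathbf 1\{Z(I)>0\}}{Z(I)}\int_{\{r<1\}}(1-r)^{-m}\prod_{i\in I}\ell_i\prod_{i\notin I}\ell_i\,d\mu .
\]
Integrating out the $m$ examples outside $I$ replaces the last product by $(1-r)^m$. The right side therefore has expectation at most one. Since $I_m$ is uniform among sets of size $n-m$, averaging over $I$ gives
\begin{equation}\label{eq:expmoment}
\E\Bigl[\mathbf 1\{Z_n>0\}\,g_m\int(1-r)^{-m}\,d\Pi_n\Bigr]\le1 .
\end{equation}

\emph{Step 4: conclusion.} By Markov's and Jensen's inequalities, $g_m(1-R_n)^{-m}\le1/\delta$ with probability at least $1-\delta$. On this event, if $\eta\le1/2$, then \eqref{eq:g} gives
\[
1-R_n\ge(1-\eta)\,\delta^{1/m}\ge1-\eta-\frac{\log(1/\delta)}m .
\]
This proves \eqref{eq:main}. For a single draw, apply Markov's inequality to $g_m(1-r(f))^{-m}$ under the joint law of the sample and $f$, using \eqref{eq:expmoment} again.
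\end{proof}

\subsection*{Proof of Corollary \ref{cor:main}}

\begin{proof}
Taking $\cE=\spn\{a_i\}$ in \eqref{eq:norm} shows that $B_n\le n$. For $m=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2}$, the right side of \eqref{eq:main} is then at most $2B_n/n+O(n^{-1/4})$. The Borel--Cantelli lemma gives \eqref{eq:as}.

Now fix the sample and a pair $(x,y)$. Let $T=yf(x)+\sigma\zeta$, where $f\sim\Pi_n$ and $\zeta$ is independent of $f$. The average of $\mathbb P(T\le0)$ over $(x,y)\sim P$ is $R_n$. The variable $T$ is a linear function of a Gaussian vector conditioned on a convex set. It is therefore log-concave, and its mean is $y\bar f(x)$.

If $y\bar f(x)\le0$, then $\mathbb P(T\le0)\ge1/e$ by Theorem \ref{thm:logconcave}. If $-y$ is a most probable label, then $\mathbb P(T\le0)\ge1/2$. The two classification errors are thus at most $eR_n$ and $2R_n$. Both are also at most one, so $R_n$ may be replaced by $\min\{R_n,1/2\}$.
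\end{proof}

\subsection*{Proof of Theorem \ref{thm:size}}

\begin{proof}
The rank bound is \eqref{eq:norm} with $\cE=\spn\{a_i\}$. The marginal likelihood bound is the second inequality of \eqref{eq:loo} with $I=\emptyset$. In the rest of the proof, $\theta\sim\pi$ and $G\sim\gamma$ are independent.

\emph{The bound $\Delta_n\le2B_n$.} The function
\[
\psi(z)=|z|^2-\dist(z,K)^2=\sup_{u\in K}\bigl(2\ip zu-|u|^2\bigr)
\]
is convex. Since $\theta\in K$, we have $\dist(\theta-b,K)\le|b|$. By \eqref{eq:norm} and Theorem \ref{thm:harge},
\[
d-2B_n=\tr\Sigma-B_n\le\E\psi(\theta-b)\le\E\psi(G)=d-\Delta_n .
\]

\emph{The bound $B_n\le5\Delta_n$.} Let $\mathsf P$ be the metric projection onto the polar cone $K^\circ=\{z:\ip zu\le0\text{ for all }u\in K\}$. It is monotone and $1$-Lipschitz. By Moreau's decomposition, $z-\mathsf P(z)\in\overline K$ and $|\mathsf P(z)|=\dist(z,K)$. Consider the Lipschitz field
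\[
v(z)=-\E\,\mathsf P(z-b+G).
\]
If $z$ lies on a facet with inward normal $\nu$, then $\ip\nu z=0$ and $\ip{\nu}{z-b+G-\mathsf P(z-b+G)}\ge0$. Taking expectations gives $\ip\nu{v(z)}\ge\ip\nu b$. Gaussian integration by parts gives $-\dv v(z)=\E\ip G{\mathsf P(z-b+G)}$. With $T=\mathsf P(\theta-b+G)$, equations \eqref{eq:norm} and \eqref{eq:stat} therefore imply
\begin{equation}\label{eq:three}
B_n\le\int_{\partial K}\ip\nu v\,d\lambda=-\ip b{\E T}-\E\ip{\theta-b}T+\E\ip GT .
\end{equation}

We bound the three terms. The function $\dist(\cdot,K)^2$ is convex and homogeneous of degree two. Applying Theorem \ref{thm:harge} conditionally on $G$ gives
\[
\E|T|^2\le\E\dist(G'+G,K)^2=2\Delta_n,
\]
where $G'$ is an independent copy of $G$. So the first term is at most $\sqrt{2\Delta_nB_n}$. Since $\theta-b$ is centered and independent of $G$, monotonicity of $\mathsf P$ gives
\[
\E\ip{\theta-b}T=\E\ip{\theta-b}{\mathsf P(\theta-b+G)-\mathsf P(G)}\ge0 .
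\]
Finally, $G-\mathsf P(G)\in\overline K$ and $T\in K^\circ$. Hence $\E\ip GT\le\E\ip{\mathsf P(G)}T\le\sqrt2\,\Delta_n$. Substituting in \eqref{eq:three},
\[
B_n\le\sqrt{2\Delta_nB_n}+\sqrt2\,\Delta_n\le\tfrac12B_n+(1+\sqrt2)\Delta_n ,
\]
and so $B_n\le2(1+\sqrt2)\Delta_n\le5\Delta_n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:subspace}}

\begin{proof}
Choose $\cE$ to contain $V$ and $w$. Let $V'=V+\spn\{a_i:i\in J\}$, and let $Q$ be the orthogonal projection of $\cE$ onto the complement of $V'$. Define
\[
\omega(z)=\Bigl(\sum_{i\notin J}\ip{Qa_i}z^2\Bigr)^{1/2},\qquad
t=\Bigl(\sum_{i\notin J}|Qa_i|^2\Bigr)^{1/2},\qquad
v(\theta)=Q(\theta-b)+\omega(\theta-b)\,w .
\]
The function $\omega$ is $t$-Lipschitz, and $t|w|\le\rho$.

For $i\in J$ we have $Qa_i=0$, so $\ip{a_i}v\ge0$. For $i\notin J$ we have $\ip{a_i}v\ge\ip{Qa_i}{\theta-b}+\omega(\theta-b)\ge0$. The inward normal of each facet is a positive multiple of some $a_i$, so the right side of \eqref{eq:stat} is nonnegative. Expanding the left side, with $\theta\sim\pi$, we obtain
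\[
\tr\bigl(Q(\mathrm{Id}-\Sigma)\bigr)\le\E\bigl[\omega(\theta-b)\ip\theta w\bigr]-\E\ip{\nabla\omega(\theta-b)}w .
\]
Theorem \ref{thm:harge} gives $\Sigma\preceq\mathrm{Id}$. Hence $\E\,\omega(\theta-b)^2\le t^2$ and $\E\ip\theta w^2\le(1+B_n)|w|^2$. The right side of the last display is thus at most $t|w|(\sqrt{1+B_n}+1)\le\rho(2+\sqrt{B_n})$.

On the other hand, $\tr((\mathrm{Id}-Q)(\mathrm{Id}-\Sigma))\le\dim V'\le\dim V+|J|$. The two traces add up to $B_n$ by \eqref{eq:norm}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:example}}

\begin{proof}
We use the notation of Appendix \ref{app:poly}. Constants $C$ may change from line to line and do not depend on $n$.

\emph{Part (i).} Since $R_n\ge R^*$ and $R^*\le1/2$, the lower bound follows from \eqref{eq:as}. For the upper bound, fix $\varepsilon\in(R^*,1)$ and $\beta>0$.

\emph{Step 1: a fixed polynomial classifier.} Let $h^*:\R^D\to\{-1,1\}$ be a Bayes classifier. For any cube $\Omega_0$ and any polynomial $p_0$,
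\[
P(Yp_0(X)\le0)\le R^*+P(X\notin\Omega_0)+\E\bigl[|p_0(X)-h^*(X)|\,\mathbf 1\{X\in\Omega_0\}\bigr].
\]
Polynomials are dense in $L^1$ of a finite measure on a cube. We can thus fix $p_0$, of some degree $s_0$, with $P(Yp_0(X)\le0)<\varepsilon$. This polynomial is nonzero, so its zero set is Lebesgue null. By \textbf{(G.2)}, there are $c_0>0$ and a cube $\Omega=[-A,A]^D$, $A\ge1$, with
\[
P\bigl(X\notin\Omega\ \text{or}\ |p_0(X)|<c_0\bigr)<\beta .
\]
Define
\[
J_1=\{i\le n:y_ip_0(x_i)\le0\},\qquad J_2=\{i\le n:x_i\notin\Omega\text{ or }|p_0(x_i)|<c_0\}.
\]
Almost surely, $|J_1|\le\varepsilon n$ and $|J_2|\le\beta n$ for all large $n$.

\emph{Step 2: a polynomial that vanishes at the mistakes.} Let $s=\lceil(D!\,\varepsilon n)^{1/D}\rceil$. The polynomials of degree at most $s$ form a space of dimension $\binom{s+D}D>\varepsilon n$. When $|J_1|\le\varepsilon n$, this space contains a polynomial $q$ with $\sup_\Omega|q|=1$ and $q(x_i)=0$ for all $i\in J_1$. We choose $q$ as a measurable function of $(x_i)_{i\in J_1}$.

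Given $J_1$ and the examples it indexes, the other inputs are i.i.d.\ with the law $P'$ of $X$ given $Yp_0(X)>0$. This law is absolutely continuous. Choose $\tau\in(0,1)$ so that every set of Lebesgue measure at most $4D\tau|\Omega|$ has $P'$-measure at most $\beta$. Let
\[
J_3=\{i\notin J_1:x_i\in\Omega,\ |q(x_i)|\le\tau^s\}.
\]
By Theorem \ref{thm:remez} and Hoeffding's inequality, $|J_3|>2\beta n$ has conditional probability at most $e^{-2\beta^2n}$. Hence, almost surely, the set $J=J_1\cup J_2\cup J_3$ satisfies $|J|\le(\varepsilon+3\beta)n$ for all large $n$.

\emph{Step 3: applying Theorem \ref{thm:subspace}.} Define
\[
w(x)=c_0^{-1}\tau^{-2s}e^{DA^2/2}\;p_0(x)\,q(x)^2\,e^{-|x|^2/2}.
\]
Then $y_iw(x_i)=0$ for $i\in J_1$, $y_iw(x_i)\ge0$ for all $i$, and $y_iw(x_i)\ge1$ for $i\notin J$. By Lemmas \ref{lem:coef} and \ref{lem:rkhs}, $\|w\|_{\cH}^2\le C^s(2s+s_0)!$.

Take $V=V_M$ with $M=\lceil(2+\beta)s\rceil$. All inputs indexed outside $J$ lie in $\Omega$, and $\log n=O(\log s)$. Lemma \ref{lem:rkhs} and Stirling's formula give
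\[
\rho^2\le C^s(2s+s_0)!\;n\,\frac{(DA^2)^{M+1}}{(M+1)!}=\exp\bigl(-(\beta+o(1))\,s\log s\bigr).
\]
Since $B_n\le n$, it follows that $\rho(2+\sqrt{B_n})\to0$. Moreover, $\dim V_M=\binom{M+D}D=(1+o(1))(2+\beta)^D\varepsilon n$. Theorem \ref{thm:subspace} now yields
\[
\limsup_{n\to\infty}\frac{B_n}n\le(2+\beta)^D\varepsilon+\varepsilon+3\beta\qquad\text{almost surely}.
\]
Letting $\beta\downarrow0$ and $\varepsilon\downarrow R^*$ along sequences proves (i).

\emph{Part (ii).} Choose $\Omega=[-A,A]^D$, $A\ge1$, with $P(X\notin\Omega)\le R^*/4$. Choose $\tau\in(0,1)$ so that $X$ falls in any given set of Lebesgue measure at most $4D\tau|\Omega|$ with probability less than $R^*/4$. Let $M=\lfloor(c_1n)^{1/D}\rfloor$, where $c_1>0$ is a small constant.

For a nonzero polynomial $p$ of degree at most $M$, consider the set
\[
E_p=\bigl\{(x,y):x\in\Omega,\ yp(x)+\tau^M\textstyle\sup_\Omega|p|<0\bigr\}.
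\]
Since $P(Yp(X)\le0)\ge R^*$, Theorem \ref{thm:remez} gives $P(E_p)>R^*/2$. The $E_p$ are negativity sets of functions on $\Omega\times\{-1,1\}$ from a linear space of dimension at most $\binom{M+D}D+1$. Their VC dimension is therefore at most $2c_1n$ for large $n$. If $c_1$ is small enough in terms of $R^*$, the failure probability in Theorem \ref{thm:net} is exponentially small in $n$. So, almost surely, for all large $n$ the sample meets every $E_p$. Fix such a sample.

Using the basis of Lemma \ref{lem:rkhs}, write a draw from the prior as
\[
f(x)=e^{-|x|^2/2}p(x)+f_{>}(x),\qquad p(x)=\sum_{|\kappa|\le M}\xi_\kappa\frac{x^\kappa}{\sqrt{\kappa!}} .
\]
For $x\in\Omega$, the variable $f_>(x)$ is centered Gaussian with variance at most $t_M^2$. Outside an event of prior probability at most $2ne^{-n^4/2}$, we thus have $|f_>(x_i)|\le n^2t_M$ for all inputs $x_i\in\Omega$.

Suppose that this holds, that $p\ne0$, and that $f$ fits every label. Evaluating $f$ at an example in $E_p$ gives
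\[
e^{-DA^2/2}\,\tau^M\sup_\Omega|p|\le n^2t_M .
\]
As $n\le C^M$, Lemma \ref{lem:coef} gives $\|p\|_1\le C^M/\sqrt{M!}$. For large $n$ and all $|\kappa|\le M/2$, it follows that
\[
|\xi_\kappa|\le C^M\sqrt{\lfloor M/2\rfloor!/M!}\le C^M(M/2)^{-M/4}\le M^{-M/5}.
\]
There are at least $c_2n$ such indices $\kappa$, for some $c_2>0$. The $\xi_\kappa$ are independent, and each satisfies this bound with probability at most $M^{-M/5}$. Therefore
\[
Z_n\le\exp\bigl(-\tfrac15c_2\,nM\log M\bigr)+2ne^{-n^4/2}.
\]
Since $M$ is of order $n^{1/D}$, this proves (ii).
\end{proof}

\section{Classical results on Gaussian and log-concave measures}\label{app:gauss}

\begin{theorem}[Harg\'e \cite{Harge}]\label{thm:harge}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. Let $\pi$ be a probability measure with a log-concave density with respect to $\gamma$, and let $b$ be its mean. For every convex $\psi:\R^d\to\R$,
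\[
\int\psi(\theta-b)\,d\pi(\theta)\le\int\psi\,d\gamma .
\]
\end{theorem}

This applies to $\gamma$ conditioned on any convex set of positive measure.

\begin{theorem}[Pr\'ekopa and Gr\"unbaum; see \cite{Pre,LV}]\label{thm:logconcave}
Marginals of log-concave functions and linear images of log-concave measures are log-concave. A real log-concave random variable $T$ satisfies $\mathbb P(T\le\E T)\ge1/e$.
\end{theorem}

\section{Background on polynomials and the Gaussian kernel}\label{app:poly}

Let $\Omega=[-A,A]^D$ with $A\ge1$, and let $|\Omega|$ be its volume. We write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. This norm is submultiplicative.

\begin{theorem}[Remez inequality, \cite{BG}]\label{thm:remez}
Let $q\ne0$ have degree at most $s$, where $s\ge1$. For every measurable $E\subset\Omega$ of positive measure,
\[
\sup_\Omega|q|\le(4D|\Omega|/|E|)^s\sup_E|q| .
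\]
Consequently, for $\tau>0$, the set $\{x\in\Omega:|q(x)|\le\tau^s\sup_\Omega|q|\}$ has measure at most $4D\tau|\Omega|$.
\end{theorem}

\begin{lemma}\label{lem:coef}
If $q$ has degree at most $s$, then $\|q\|_1\le(2s+2)^D3^s\sup_\Omega|q|$.
\end{lemma}

\begin{proof}
Expand $q$ in the products $\prod_jT_{\kappa_j}(x_j)$ of Chebyshev polynomials with $|\kappa|\le s$. There are at most $(s+1)^D$ terms. By orthogonality, each coefficient is at most $2^D\sup_{[-1,1]^D}|q|$ in absolute value. The recursion $T_{j+1}=2xT_j-T_{j-1}$ gives $\|T_j\|_1\le3^j$.
\end{proof}

\begin{lemma}\label{lem:rkhs}
For the kernel in \textbf{(G.1)}, the functions $e_\kappa(x)=e^{-|x|^2/2}x^\kappa/\sqrt{\kappa!}$, $\kappa\in\mathbb N_0^D$, form an orthonormal basis of $\cH$. Let $V_M=\spn\{e_\kappa:|\kappa|\le M\}$. For $x\in\Omega$ and any polynomial $p$ of degree at most $s$,
\[
\dist(k(x,\cdot),V_M)^2=\sum_{|\kappa|>M}e_\kappa(x)^2\le t_M^2:=\frac{(DA^2)^{M+1}}{(M+1)!},
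\qquad
\bigl\|p\,e^{-|\cdot|^2/2}\bigr\|_{\cH}^2\le s!\,\|p\|_1^2 .
\]
\end{lemma}

\begin{proof}
The basis is given in \cite[Section 4.4]{SC}. By the multinomial theorem, the sum equals $e^{-|x|^2}\sum_{j>M}|x|^{2j}/j!$, which is at most $|x|^{2(M+1)}/(M+1)!$. If $p=\sum c_\kappa x^\kappa$, then the squared norm equals $\sum c_\kappa^2\,\kappa!$, and $\kappa!\le s!$.
\end{proof}

\begin{theorem}[$\varepsilon$-nets, \cite{BEHW}]\label{thm:net}
Consider a suitably measurable class of sets of VC dimension at most $v$, and an i.i.d.\ sample of size $n\ge\max\{v,8/\varepsilon\}$. The probability that the sample misses some set of the class with measure greater than $\varepsilon$ is at most $2(2en/v)^v2^{-\varepsilon n/2}$.
\end{theorem}

\end{document}
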